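# A comparison proof of convergence for a corrected iGame algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iGame algorithm of Mueller, Zhu, Karaman and Frazzoli approximates the value of an approach-evasion differential game by one asynchronous value iteration on each of a sequence of growing sample sets. We show that its convergence theorem is false as printed, and we give a short, self-contained proof of a corrected theorem. The algorithm needs repairs at the goal, at obstacles and at samples that are not updated. We assume a closed goal, convex velocity sets for the minimizing player, and sufficiently fine state and control samples. The estimates then converge at every admissible state, from arbitrary initial values, even when the value function is discontinuous. They converge uniformly when it is continuous. We also recover the printed rate when the resolution changes rarely and the rate sequence is polynomial and dominates the discretization error. The proof rests on one comparison lemma and uses neither viability theory nor viscosity solutions.

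## I. Introduction

In an approach-evasion game, one player tries to bring the state to a goal in least time without leaving a safe set, and the other player opposes this. The value may be discontinuous and must usually be computed numerically. The multi-grid method of Cardaliaguet, Quincampoix and Saint-Pierre [2] solves a discrete game completely on each of a sequence of grids. The iGame algorithm [1] instead adds one sample at a time and performs a single, possibly partial, sweep after each addition.

Theorem 3.1 of [1] makes three claims. The iterates approach the multi-grid solutions at a specified rate, they converge pointwise to the value, and they converge uniformly on the samples. The proof uses seven lemmas and a contraction theorem, and it imports the convergence of the multi-grid solutions from [2].

*Contributions.* The theorem cannot be proved at its printed strength, because each of the three claims has a counterexample (Section IV). We therefore prove a corrected statement, Theorem 3.1 below, for a repaired algorithm. It assumes a closed goal, convexity on the side of the minimizing player, and fine enough samples. Pointwise convergence then holds at every admissible state. Uniform convergence is proved for continuous value functions. The rate is proved for rare changes of resolution and for polynomial rate sequences that dominate the discretization error.

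The simplification is to compare the iterates directly with the continuous game. Winning strategies give an upper barrier for the scheme, and strategies that win up to a small tolerance give a lower barrier. One induction shows that the iterates respect such barriers up to a vanishing error. Thus the convergence proof never estimates how the multi-grid solutions move. It is deterministic, takes four lemmas, and proves the convergence of the multi-grid solutions along the way. The same induction gives the rate.

*Literature review.* The discretization comes from [2], and Lemma 6.2 is the consistency estimate for which its dilation radius was designed. Schemes based on viscosity solutions are treated in [3], and in [4] for discontinuous values.

The closest later results, [10] and [11], concern motion planning without an adversary. Both pass through the fixed points of the individual grids. Both also require a fixed amount of contraction over a bounded number of grids, which excludes one sweep per grid. The algorithm in [11] already assigns zero at the goal, updates each new sample at once, and leaves idle values unchanged. We adopt these rules.

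Our tools are classical. Arguments by monotonicity go back to [12] for asynchronous dynamic programming and to [5] for approximation schemes. Lemma 6.3 uses the extremal shift of Krasovskii and Subbotin [6]; see [7] for its use in comparing a game with a model game. Lemma 6.4 is a known closedness property (compare [8]). Its proof is the compactness and selection argument found in [9], where the need for closedness and convexity is also emphasized.

## II. Problem formulation

### A. The game

An angel with control $u$ and a demon with control $w$ act on the system
$$\dot x=f(x,u,w),\qquad x\in\mathbb R^N,\quad u\in U,\quad w\in W.$$
We write $C$ for the safe set and $G$ for the goal. In [1] these are $\mathcal X_{\rm free}$ and $\mathcal X_{\rm goal}$, and samples are drawn from a state space $\mathcal X\supseteq C$.

**Assumption 2.1.**

- **(A1)** The sets $C,U,W$ are nonempty and compact, $C$ has positive Lebesgue measure, and $G$ is closed.
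- **(A2)** The function $f$ is continuous, bounded in norm by $M$, and $\ell$-Lipschitz in $x$.
- **(A3)** The set $f(x,U,w)$ is convex for all $x\in C$ and $w\in W$.

In [1] the goal is open, and convexity is imposed on $f(x,u,W)$. Examples 3 and 5 explain the two changes.

Controls are measurable. A *strategy* maps the demon's controls to the angel's controls without anticipation: inputs that agree almost everywhere on $[0,s]$ produce outputs that agree almost everywhere on $[0,s]$.

Let $B(E,r)$ be the closed $r$-neighborhood of a point or set $E$. For $t,r\ge0$, let $A(t,r)$ be the set of initial states from which some strategy guarantees, against every control of the demon, that
$$x(s)\in B(G,r)\quad\text{and}\quad x([0,s])\subseteq B(C,r)\qquad\text{for some }s\le t.$$
These sets increase with $t$ and with $r$. The minimum time and the value function are
$$T^*(x)=\inf\{t:x\in A(t,0)\},\qquad v^*=\Psi\circ T^*,\qquad \Psi(t)=1-e^{-t}.$$

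### B. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_S$ for the supremum norm on $S$. All estimates of $v^*$ take values at most $1$, and their minimum over an empty set is $1$.

We use the standard selection behind Filippov's lemma. If $Z\subseteq\mathbb R^k\times U$ is closed, then the lexicographically least point of $\{u:(z,u)\in Z\}$ is a Borel function of $z$ on the closed set where this section is nonempty.

## III. The iGame algorithm

### A. Algorithm statement

Start with a finite set $S_0\subset C$ and any function $v_0:S_0\to[0,1]$. Iteration $n$ adds a new point $y_n\in C$ to form $S_n$. It uses nonempty control sets $U_1\subseteq U_2\subseteq\dots\subseteq U$ and a resolution $d_n$. For a fixed $\alpha>0$, the parameters are those of [1]:
$$h_n=d_n^{1/(1+\alpha)},\qquad \kappa_n=h_n-d_n,\qquad \alpha_n=2d_n+\ell h_nd_n+M\ell h_n^2.$$

Call $B(G,Mh_n+d_n)$ the *goal zone*. For $\chi:S_n\to(-\infty,1]$, put $F_n\chi(y)=0$ at samples in the goal zone. At the other samples put
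$$F_n\chi(y)=1-e^{-\kappa_n}+e^{-\kappa_n}\max_{w\in W}\ \min_{u\in U_n}\ \min_{y'\in B(y+h_nf(y,u,w),\alpha_n)\cap S_n}\chi(y').$$
A tilde denotes the extension of a function from $S_{n-1}$ to $S_n$ by the value $1$ at $y_n$. Given an update set $K_n\subseteq S_n$, the new estimate is
$$v_n(y)=\begin{cases}F_n\tilde v_{n-1}(y),&y\in K_n,\\ \tilde v_{n-1}(y),&y\notin K_n.\end{cases}\tag{1}$$

This differs from the printed algorithm in three ways.

1. An update in the goal zone assigns $0$. In [1] the old value is retained there (Example 1).
2. Only samples in $C$ are kept. The updates in [1] do not test membership in $C$.
3. An idle sample keeps its value. In [1], an idle sample $y$ outside the goal zone receives the minimum of $v_{n-1}$ over $B(y,\alpha_{n-1})\cap S_{n-1}$ (Example 4).

**Assumption 3.1.** The following hold for all $n\ge1$.

- **(B1)** $y_n\in K_n$, and $S_n\subseteq K_n\cup\dots\cup K_{n+D}$ for a fixed integer $D\ge0$.
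- **(B2)** $C\subseteq B(S_{n-1},d_n)$. The sequence $d_n$ is non-increasing and tends to $0$, and $d_1\le h_1/2$.
- **(B3)** $f(x,U,w)\subseteq B(f(x,U_n,w),M\ell h_n/2)$ for all $x\in C$ and $w\in W$, and $U_n$ is closed.

The inclusion in (B1) is the update assumption of [1]. Condition (B2) measures the dispersion just before the new sample is added. The inequality $d_1\le h_1/2$ only fixes where counting starts, since $v_0$ is arbitrary.

Suppose that the bounds $M,\ell$ are chosen positive and the samples become dense in $C$ and $U$. Then the least $d_n$ satisfying the two covering requirements is non-increasing and tends to $0$. Uniform samples are almost surely dense when these sets are the closures of their interiors.

### B. Performance analysis

The definition of $F_n$ gives, for every constant $a\ge0$,
$$\chi\le\chi'+a\quad\Longrightarrow\quad F_n\chi\le F_n\chi'+e^{-\kappa_n}a.\tag{2}$$
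So $F_n$ is a monotone contraction. Its fixed point $v_n^*:S_n\to[0,1]$ is the multi-grid solution. Iterating $F_n$ shows that
$$\chi\ge F_n\chi\ \Longrightarrow\ \chi\ge v_n^*,\qquad\qquad \chi\le F_n\chi\ \Longrightarrow\ \chi\le v_n^*.\tag{3}$$

Define
$$\Pi_n\chi(x)=\min_{B(x,\alpha_n)\cap S_n}\chi,\qquad e_n=\|\Pi_n\tilde v^*_{n-1}-\Pi_nv_n^*\|_C,\qquad \eta_n=\|v_n^*-v^*\|_{S_n}.$$
Thus $e_n$ is the one-step change of the multi-grid solution and $\eta_n$ is its error. The three claims of [1, Theorem 3.1] are
$$\|v_n-v_n^*\|_{S_n}=o(\gamma_n^{1-\epsilon})\quad\text{and}\quad\|\Pi_nv_n-\Pi_nv_n^*\|_{\mathcal X}=o(\gamma_n^{1-\epsilon})\qquad(0<\epsilon<1),\tag{4}$$
$$\min_{B(x,d_n)\cap S_n}v_n\to v^*(x)\qquad\text{for every }x\in C,\tag{5}$$
$$\|v_n-v^*\|_{S_n}\to0.\tag{6}$$
There (4) is called (P1), and (5) and (6) form (P2). The sequence $\gamma_n$ is non-increasing and satisfies $e_n+\dots+e_{n-D}\le\gamma_n=O(\gamma_{n+1})$. We index $e_n$ as in [1, Lemma 3.1], where its supremum is taken over $\mathcal X$.

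Let $\mathcal J=\{k\ge2:d_k<d_{k-1}\}$. Refinement is *sparse* if $\sum_{k\in\mathcal J}k^{-s}<\infty$ for every $s>0$. A positive non-increasing sequence $\gamma_n$ is *polynomial* if $\gamma_n=O(\gamma_{2n})$ and $\gamma_n=O(n^{-q})$ for some $q>0$. Finally, put
$$\omega(r)=\sup\{|v^*(x)-v^*(x')|:x,x'\in C,\ |x-x'|\le r\}.$$

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, algorithm (1) has the following properties for every $v_0$.*

**(P1′)** *Suppose that refinement is sparse and $\gamma_n$ is polynomial. Then (4) holds in each of the following cases:*

- *(a) $\eta_n=O(\gamma_n)$;*
- *(b) $e_n+\omega(\alpha_n)=O(\gamma_n)$.*

**(P2′)** *The pointwise convergence (5) holds. If the restriction of $v^*$ to $C$ is continuous, then (6) holds. Both statements remain true with $v_n^*$ in place of $v_n$.*

The proof is in the Appendix.

### C. Discussion

Case (a) matches the interpretation of $\gamma_n$ in [1] as a bound on the multi-grid error. Case (b) keeps the formal definition of $\gamma_n$ through $e_n$ and adds a bound on the oscillation of $v^*$.

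Sparse refinement is easy to arrange. Comparing volumes in (B2) gives, for some $c>0$,
$$d_n\ge c\,n^{-1/N}.\tag{7}$$
If $d_n$ is rounded up to a power of $2$, then (7) forces the $j$-th element of $\mathcal J$ to grow at least exponentially in $j$. So refinement is sparse.

Rounding is unnecessary if $C$ is convex, the samples are independent and uniform, and $d_n$ is the exact dispersion of $S_{n-1}$. A union bound over a net of $C$ gives $d_k^N=O(\log k/k)$ outside an event of probability $O(k^{-2})$. For $d_{k+1}<d_k$ to occur, $y_k$ must land within $d_k$ of a chosen point of $C$ farthest from $S_{k-1}$. Hence $\mathbb P(k+1\in\mathcal J)=O(\log k/k)$, and $\sum_{k\in\mathcal J}k^{-s}$ has finite expectation for every $s>0$.

The update sets may be chosen adaptively. The theorem therefore covers the cascade schedule of iGame\* in [1], after the same three repairs, if an assignment in the goal zone counts as an update.

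## IV. Counterexamples

This section is not needed for the proof of Theorem 3.1. Throughout it, $\mathcal X=C$ and $W$ is a single point, so the convexity assumption of [1] holds. Where necessary, $f$ is extended by projecting $x$ onto $C$. We take $D=0$ unless stated otherwise.

### A. The three printed claims

**Example 1 (pointwise convergence).** In the printed algorithm, a new sample in the goal receives the value $1$ and keeps it forever. Let $x\in C\setminus S_0$ lie in the open goal. For large $n$, every sample in $B(x,d_n)$ is of this kind. The limit in (5) is therefore $1$, whereas $v^*(x)=0$.

**Example 2 (the rate).** Take $C=[0,1]\cup[2,3]$, $f=0$, $M=\ell=0$ and $d_1<1/2$. Let the goal be $(-1,3/2)$ or its closure. On $[2,3]$ every fixed point equals $1$. On $[0,1]$ the printed rule gives $v_n^*=\tilde v_{n-1}^*$, and the repaired rule gives $\Pi_nv_n^*=\Pi_n\tilde v_{n-1}^*=0$.

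In both cases $e_n=0$. Thus $\gamma_n=e^{-n}$ is admissible in [1], where exponential sequences are explicitly allowed. However, at any $y\in S_0\cap[2,3]$ with $v_0(y)<1$,
$$v_n^*(y)-v_n(y)\ge(1-v_0(y))\,e^{-\kappa_1-\dots-\kappa_n}=e^{-o(n)}.$$
So (4) fails for both algorithms.

**Example 3 (uniform convergence and open goals).** Example 1 already refutes (6) for the printed algorithm. It can also fail after the repairs. Take $C=[0,1]$, $f(x)=1-x$, $M=\ell=1$, and the goal $(-1,1/2)$ or its closure. Then $v^*=1$ on $(1/2,1]$. For large $n$, the interval $(1/2,1/2+h_n+d_n]$ contains a sample, and its estimate is $0$. Hence $\|v_n-v^*\|_{S_n}=1$.

With the open goal, (5) also fails at $x=1/2$, where the limit is $0$ and the value is $1$.

### B. The remaining corrections

**Example 4 (idle samples).** Take $C=[0,1]$, $f(x)=-x$ and $G=[-1,1/4]$. The value is Lipschitz on $C$ and is at least $2/3$ on $I=[3/4,1]$. Choose $S_0$ so fine that $I$ contains two samples and misses the goal zones, and let $v_0=0$.

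Pick $z_0\in S_0\cap I$, and let $z_n$ be a neighbor of $z_{n-1}$ in the ordered set $S_{n-1}\cap I$. The sets $K_n=S_n\setminus\{z_n\}$ satisfy (B1) with $D=1$. Since $|z_n-z_{n-1}|\le2d_{n-1}\le\alpha_{n-1}$, the printed idle rule gives $v_n(z_n)=0$ for all $n$. So (6) fails with that rule even for a Lipschitz value.

**Example 5 (convexity).** Take $C=[-1,1]\times[-1,0]\times[0,2]$, $G=\{x_3\ge1\}$, $U_n=U=\{-1,1\}$ and $f=(u,x_1^2,1)$. Every trajectory from the origin leaves $C$ immediately, so $v^*(0)=1$. Define
$$\chi_k(y)=\inf\{\Psi(1-x_3):x\in B(y,d_k),\ |x_1|\le h_k,\ x_2=0,\ 0\le x_3\le1\},$$
with value $1$ if the set is empty.

For such an $x$, choose $u$ with $|x_1+h_ku|\le h_k$. The point $x'=(x_1+h_ku,0,x_3+h_k)$ is within $h_k^3\le M\ell h_k^2$ of $x+h_kf(x,u)$. Estimate (9) below therefore gives $F_k\tilde\chi_{k-1}\le\chi_k$. By Lemma 6.1, which uses no convexity, the upper limit in (5) at the origin is at most $\Psi(1)<1$.

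**Example 6 (control samples).** Take $C=[0,2]\times[-1,0]$, $G=\{x_1\ge1\}$, $U=[0,1]$ and $f=(1,g(u))$, where $g(u)=1/(1-\log u)$ and $g(0)=0$. Assumption 2.1 holds and $T^*(0)=1$.

Draw one uniform state and one uniform control per iteration, and let $d_n$ be the dispersion of $S_{n-1}$. Almost surely, $d_n$ is polynomially small and $\min U_n\ge n^{-3}$ for large $n$. Then $h_ng(u)>\alpha_n+d_n$ for all $u\in U_n$ and large $n$. Every successor ball of a sample in $B(0,d_n)$ misses $C$, so the limit in (5) is $1$. Thus (B3) cannot simply be omitted.

## V. Conclusions

Under Assumptions 2.1 and 3.1, one asynchronous sweep per sample suffices for the repaired iGame algorithm to converge at every admissible state. The examples show that the printed theorem needs corrections, but they do not show that all our conditions are sharp. In particular, we do not know whether $S_{n-1}$ can be replaced by $S_n$ in (B2). Nor do we know whether sparsity or the term $\omega(\alpha_n)$ can be removed from (P1′).

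## VI. Appendix

We prove the comparison lemma, construct the two barriers, and then deduce Theorem 3.1.

### A. Preliminary result: comparison

Put
$$\sigma_n=\frac{h_1+\dots+h_n}{2(D+1)},\qquad \theta_{m,n}=e^{\sigma_{m+D}-\sigma_n}.$$
By (7), $h_n$ is at least a constant multiple of $n^{-1/(N(1+\alpha))}$, and $N(1+\alpha)>1$. Consequently
$$\theta_{m,n}\to0\ \text{ for fixed }m,\qquad\quad \theta_{\lceil n/2\rceil,n}=o(n^{-p})\ \text{ for every }p.\tag{8}$$

**Lemma 6.1 (Comparison).** *Let $1\le m\le n$, and let $\chi_k:S_k\to(-\infty,1]$ be given for $m\le k\le n$.*

*(i) Suppose that all $\chi_k$ are nonnegative and that, for $m<k\le n$, we have $\chi_k\ge\chi_{k-1}$ on $S_{k-1}$ and $\chi_k\ge F_k\tilde\chi_{k-1}$. Then $v_n\le\chi_n+\theta_{m,n}$.*

*(ii) Suppose that, for $m<k\le n$, we have $\chi_k\le\chi_{k-1}$ on $S_{k-1}$ and $\chi_k\le F_k\chi_k$. Then $v_n\ge\chi_n-\theta_{m,n}$.*

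*Proof.* (i) We show that $v_j\le\chi_j+\theta_{m,j}$ by induction on $j\ge m$. For $j\le m+D$ this holds because $\theta_{m,j}\ge1$.

Let $j>m+D$ and $y\in S_j$. By (B1), the last update of $y$ up to iteration $j$ occurred at some $k\in[j-D,j]$. The $h_i$ are non-increasing, so $\sigma_j-\sigma_{k-1}\le h_k/2\le\kappa_k$. By (2) and the induction hypothesis,
$$v_j(y)=F_k\tilde v_{k-1}(y)\le F_k\tilde\chi_{k-1}(y)+e^{-\kappa_k}\theta_{m,k-1}\le\chi_j(y)+\theta_{m,j}.$$

(ii) Here $\chi_k\le\tilde\chi_{k-1}$, and hence $\chi_k\le F_k\tilde\chi_{k-1}$. The same induction gives $v_j\ge\chi_j-\theta_{m,j}$. ∎

### B. Preliminary results for Theorem 3.1

In the next two proofs, $h,d,\kappa$ stand for $h_k,d_k,\kappa_k$. The upper barrier is
$$\varphi_k(y)=\inf_{x\in B(y,d_k)}v^*(x).$$
It is non-decreasing in $k$ and is at most $v^*$.

**Lemma 6.2 (Upper barrier).** *For $1\le m\le n$, we have $v_n\le\varphi_n+\theta_{m,n}$ and $v_n^*\le\varphi_n$ on $S_n$.*

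*Proof.* Let $\chi$ equal $\varphi_k$ on $S_{k-1}$ and $1$ at $y_k$. We show that $F_k\chi\le\varphi_k$. Since $\chi$ dominates both $\tilde\varphi_{k-1}$ and $\varphi_k$, the result then follows from Lemma 6.1(i) and (3).

Let $y\in S_k$ lie outside the goal zone, let $x\in B(y,d)\cap A(t,0)$, and fix $w\in W$. Let the demon play the constant $w$ on $[0,h]$ against a strategy witnessing $x\in A(t,0)$. Write $u(\cdot)$ for the response and $x'$ for the state at time $h$. Since $\operatorname{dist}(x,G)>Mh$, the goal has not yet been reached. So $t>h$, and the remainder of the strategy shows that $x'\in A(t-h,0)\subseteq C$.

By (A2), $x'$ is within $M\ell h^2/2$ of $x+\int_0^hf(x,u(s),w)\,ds$. By (A3), the average of this integrand lies in $f(x,U,w)$. So (B3) supplies $\bar u\in U_k$ with $|x'-x-hf(x,\bar u,w)|\le M\ell h^2$. By (B2), there is $y'\in S_{k-1}$ within $d$ of $x'$. Then
$$|y'-y-hf(y,\bar u,w)|\le d+M\ell h^2+(1+\ell h)d=\alpha_k,\tag{9}$$
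and $\chi(y')\le v^*(x')\le\Psi(t-h)$.

As $w$ was arbitrary, $F_k\chi(y)\le\Psi(\kappa+t-h)\le\Psi(t)$. Taking the infimum over $x$ and $t$ proves the claim. If there is no such pair, then $\varphi_k(y)=1$ and the claim is trivial. ∎

For the lower barrier, fix a tolerance $r>0$ and a horizon $t_0>0$. Define
$$\rho(t)=\tfrac r2e^{-(\ell+1)t},\qquad I(y)=\{t\in[0,t_0]:B(y,\rho(t))\subseteq A((1+r)t,r)\}.$$
Let $\tau(y)=\inf(I(y)\cup\{t_0\})$ and $\psi=\Psi\circ\tau$. As $t$ increases, the balls shrink and the winning sets grow. Therefore
$$\tau(y)<t\le t_0\quad\Longrightarrow\quad t\in I(y).\tag{10}$$

**Lemma 6.3 (Lower barrier).** *There is an $m$, depending on $r$ and $t_0$, such that $v_n\ge\psi-\theta_{m,n}$ and $v_n^*\ge\psi$ on $S_n$ for all $n\ge m$.*

*Proof.* By Lemma 6.1(ii) and (3), it suffices to prove $\psi\le F_k\psi$ for large $k$. We have $\alpha_k=o(h)$ and $\kappa/h\to1$. So for large $k$ we have $Mh+d\le r/2$, $h\le(1+r)\kappa$, and
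$$\rho(1+\ell h)+\frac{2M^2h^2}{\rho}+M\ell h^2+\alpha_k\le\rho\,e^{(\ell+1)\kappa}\qquad\text{for all }\rho\ge\rho(t_0).\tag{11}$$

If $y\in S_k$ is in the goal zone, then $B(y,r/2)\subseteq B(G,r)\cap B(C,r)$, so $\psi(y)=0$. For any other $y\in S_k$, it suffices to show that $t\in I(y)$ whenever $t\le t_0$ and $F_k\psi(y)<\Psi(t)$.

Put $\rho=\rho(t)$, take $x\in B(y,\rho)$, and let $p=x-y$. Choose $\bar w\in W$ to maximize $\min_{u\in U}\langle p,f(y,u,w)\rangle$. Since $F_k\psi(y)<\Psi(t)$, there are $\bar u\in U_k$ and $y'\in S_k$ with
$$|y'-y-hf(y,\bar u,\bar w)|\le\alpha_k,\qquad \tau(y')<t-\kappa.$$

Starting from $x$, let the angel answer $w(s)$ on $[0,h]$ with the lexicographically least minimizer $u(s)$ of $\langle p,f(y,\cdot,w(s))\rangle$. By the choice of $\bar w$, the vector
$$a=\int_0^h\big[f(y,u(s),w(s))-f(y,\bar u,\bar w)\big]\,ds$$
satisfies $\langle p,a\rangle\le0$. Also $|a|\le2Mh$, so
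$$|p+a|\le\sqrt{\rho^2+4M^2h^2}\le\rho+2M^2h^2/\rho.$$

During $[0,h]$ the state stays within $\rho+Mh\le r$ of $y\in C$. Using (A2) and then (11), we obtain
$$|x(h)-y'|\le|p+a|+\ell h(\rho+Mh)+\alpha_k\le\rho\,e^{(\ell+1)\kappa}.$$
The right side is the radius assigned to time $t-\kappa$. By (10), $x(h)\in A((1+r)(t-\kappa),r)$. The angel now switches to a strategy witnessing this inclusion. The total time is at most $h+(1+r)(t-\kappa)\le(1+r)t$. Hence $x\in A((1+r)t,r)$, and so $t\in I(y)$. ∎

The last lemma removes the tolerance.

**Lemma 6.4 (Closedness).** *If $x\in A((1+r)t,r)$ for every $r>0$, then $x\in A(t,0)$.*

*Proof.* Choose a witnessing strategy for each $r=1/j$. Against a control $w$, let $\xi_j^w$ be its trajectory and $s_j^w\le(1+1/j)t$ its arrival time. Let $\xi^w$ and $s^w$ be the limits along one fixed free ultrafilter on the indices $j$.

The trajectories are $M$-Lipschitz and start at $x$, so the convergence is locally uniform. Since $C$ and $G$ are closed,
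$$s^w\le t,\qquad \xi^w(s^w)\in G,\qquad \xi^w([0,s^w])\subseteq C.$$
The same ultrafilter is used for every $w$. Thus controls that agree almost everywhere on $[0,s]$ give limit paths that agree on $[0,s]$.

For $p\in\mathbb Q^N$ and $0\le a<b$, the inequality
$$\langle p,\xi(b)-\xi(a)\rangle\le\int_a^b\max_{u\in U}\langle p,f(\xi(s),u,w(s))\rangle\,ds$$
holds for each $\xi=\xi_j^w$, and hence for $\xi=\xi^w$. Differentiating and using (A3) gives $\dot\xi^w(s)\in f(\xi^w(s),U,w(s))$ for almost every $s\le s^w$.

At time $s$, let the angel play the lexicographically least $u$ with $f(\xi^w(s),u,w(s))=\dot\xi^w(s)$, or a fixed element of $U$ if there is none. This response is measurable and nonanticipating. By uniqueness of solutions, its trajectory equals $\xi^w$ on $[0,s^w]$. ∎

### C. Proof of Theorem 3.1

*Proof of (P2′).* We first show that, along any subsequence,
$$z_n\in S_n,\quad z_n\to x\qquad\Longrightarrow\qquad\liminf v_n(z_n)\ge v^*(x).\tag{12}$$
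Suppose that $\liminf v_n(z_n)<\Psi(t)$ with $t<\infty$. Apply Lemma 6.3 with $t_0=t$ and any $r>0$. By (8), $\tau(z_n)<t$ for infinitely many $n$. For large such $n$, (10) gives
$$x\in B(z_n,\rho(t))\subseteq A((1+r)t,r).$$
Since $r$ was arbitrary, Lemma 6.4 yields $v^*(x)\le\Psi(t)$. This proves (12).

For $x\in C$, the set $B(x,d_n)\cap S_n$ is nonempty. On it, Lemma 6.2 gives $v_n\le v^*(x)+\theta_{1,n}$. Together with (12), this proves (5).

Lemma 6.2 also gives $v_n\le v^*+\theta_{1,n}$ on all of $S_n$. If (6) fails, there are therefore $\delta>0$ and samples $z_n\in S_n$ with $v_n(z_n)\le v^*(z_n)-\delta$ along a subsequence. By compactness we may assume that they converge. This contradicts (12) when $v^*$ is continuous on $C$.

The same arguments apply to $v_n^*$, without the terms $\theta$.

*Proof of (P1′).* Suppose that $k\le b$ and $d_k=d_b$. Then $F_k$ and $F_b$ have the same parameters, and $F_k$ minimizes over fewer choices. With (3), this gives
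$$v_b^*\le F_k\big(v_b^*|_{S_k}\big)\quad\text{and}\quad v_b^*\le v_k^*\qquad\text{on }S_k.\tag{13}$$

Fix $1\le m\le n$. For $m\le k\le n$, let $b(k)$ be the largest $b\le n$ with $d_b=d_k$, and put
$$\chi_k=v^*_{b(k)}\big|_{S_k}-\sum_{j\in\mathcal J,\ m<j\le k}\eta_{j-1}.$$
By (13) and (2), $\chi_k\le F_k\chi_k$. Let $k>m$. If $k\notin\mathcal J$, then $\chi_k=\chi_{k-1}$ on $S_{k-1}$. If $k\in\mathcal J$, then $b(k-1)=k-1$, and Lemma 6.2 gives
$$v_{b(k)}^*-\eta_{k-1}\le v^*-\eta_{k-1}\le v_{k-1}^*\qquad\text{on }S_{k-1}.$$
In both cases $\chi_k\le\chi_{k-1}$, so Lemma 6.1(ii) gives $v_n\ge\chi_n-\theta_{m,n}$. In the other direction, Lemma 6.2 gives $v_n\le v^*+\theta_{m,n}\le v_n^*+\eta_n+\theta_{m,n}$. Therefore
$$\|v_n-v_n^*\|_{S_n}\le\eta_n+\sum_{j\in\mathcal J,\ m<j\le n}\eta_{j-1}+\theta_{m,n}.\tag{14}$$

In case (a), take $m=\lceil n/2\rceil$. Since $\gamma_n$ is polynomial and refinement is sparse, we have $\gamma_m=O(\gamma_n)$ and $\sum_{j\in\mathcal J}\gamma_{j-1}^\epsilon<\infty$. So the sum in (14) is
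$$O\Big(\gamma_m^{1-\epsilon}\sum_{j\in\mathcal J,\ j>m}\gamma_{j-1}^{\epsilon}\Big)=o(\gamma_n^{1-\epsilon}).$$
The condition $\gamma_n=O(\gamma_{2n})$ bounds $\gamma_n$ below by a constant times a negative power of $n$. By (8), $\theta_{m,n}$ is then negligible, and so is $\eta_n=O(\gamma_n)$. This proves the first limit in (4). The second follows because $\Pi_n$ does not increase supremum distances.

In case (b), $\omega(\alpha_n)\to0$. So $v^*$ is continuous on $C$, and $\eta_k\to0$ by (P2′). By Lemma 6.2, $\eta_k=\max_{S_k}(v^*-v_k^*)$. If $k\notin\mathcal J$, then (13) gives $\eta_{k-1}\le\eta_k$.

Now let $k\in\mathcal J$ and $y\in S_{k-1}$. The definition of $e_k$, evaluated at $y$, supplies $y'\in B(y,\alpha_k)\cap S_k$ with $v_k^*(y')\le v_{k-1}^*(y)+e_k$. Hence $\eta_{k-1}\le\eta_k+e_k+\omega(\alpha_k)$. Summing over $k>n$ and using sparsity as above,
$$\eta_n\le\sum_{k\in\mathcal J,\ k>n}\big(e_k+\omega(\alpha_k)\big)=O(\gamma_n^{1-\epsilon/2}).$$
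Apply case (a) to the polynomial sequence $\gamma_n^{1-\epsilon/2}$, with $\epsilon/2$ in place of $\epsilon$. Since $(1-\epsilon/2)^2\ge1-\epsilon$, this proves (4). ∎
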